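# A Short Proof of the Dynamic Regret Bound for Nonstationary Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—General function approximation allows reinforcement learning (RL) to handle large state spaces, but its regret analyses tend to be long. Feng et al. bounded the dynamic regret of the UCB-type algorithm LSVI-Nonstationary in terms of the eluder dimension and local variation budgets. We give a short, self-contained proof of this bound from one coloring argument and one concentration inequality. The proof uses a closure condition on which the original analysis also relies. We show that the condition cannot be dropped: under realizability and completeness alone, the algorithm can suffer linear regret.**

## I. Introduction

In reinforcement learning (RL), an agent learns to collect reward in an unknown Markov decision process (MDP). When rewards and transitions change between episodes, old data become misleading. The agent is then judged by its dynamic regret, which compares it with the best policy of each episode.

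For large state spaces, Feng, Yin, Huang, Wang, Yang and Liang [1] proposed LSVI-Nonstationary. It runs least-squares value iteration (LSVI) over a general function class, restarts periodically, and enlarges the subsampled bonus of Wang, Salakhutdinov and Yang [2] by a local variation budget. The analysis in [2] is already a long chain of lemmas, and [1] must also control the error that drift causes in the regression.

In this work we prove the main theorem of [1] from first principles, with the same rates and the same scales in all complexity measures. Three observations shorten the argument.

First, the size of the subsample and the sum of the bonuses are controlled by the same potential. One greedy coloring bounds that potential, and the eluder dimension enters nowhere else.

Second, the total weight, the size and the accuracy of the subsample are one inequality applied to three kinds of vectors.

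Third, drift needs no probabilistic treatment. It is a single term in the inequality that defines the least-squares solution.

We also correct a hypothesis. The theorem in [1] is stated under Bellman completeness, but its analysis requires the backup of the *optimistic* value function to lie in the function class. We assume this explicitly and show by example that the statement is false without it.

### A. Related Work

**Dynamic Regret of Nonstationary MDPs:** Restarts and local variation budgets were used for tabular MDPs in [5] and for linear MDPs in [6]. General function classes were treated with confidence sets in [4] and with bonuses in [1].

**Stable Bonuses and Eluder Dimension:** The closest complete proofs are those of [2] and its online variant [8], both for stationary MDPs. We keep their outline, optimism together with a union bound over value functions, which goes back to [7]. Potential bounds like our Lemma 2 are known [8, Lemma 5], [11, Lemma 7], and our coloring is a direct form of the pigeonhole argument of [3] and [2, Lemma 1]. Summing bonuses against such a potential follows [9], [10], which work with a bonus oracle and implement it by subsampling. The negative quadratic term in Lemma 4 is the offset device of [12]. Lemma 1 is a standard form of Freedman's inequality [13].

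**Completeness and Closure:** Closure conditions for optimistic LSVI appear in [2], [14]. It is known that completeness does not control the backup of a bonus, and [15], [16] design special bonuses for this reason. Proposition 1 turns this obstacle into a lower bound for LSVI-Nonstationary.

**Notation:** Let $[n]=\{1,\dots,n\}$. For a sequence $\mathcal Z=(z_i)$ of state-action pairs, let $\|g\|_{\mathcal Z}^2=\sum_i g(z_i)^2$. We write $\mathcal F-\mathcal F=\{f-f':f,f'\in\mathcal F\}$. The width of $\mathcal F$ at $z$ is $\sup_{g\in\mathcal F-\mathcal F}g(z)$. In parameter choices and asymptotic bounds, logarithms and dimensions are taken to be at least 1.

## II. Preliminaries

### A. Nonstationary MDPs

There are $K$ episodes of $H$ steps, each starting at $x_1$, and $T=KH$. The state and action spaces are $\mathcal S$ and $\mathcal A$. At step $h$ of episode $k$, the agent visits $z_h^k=(x_h^k,a_h^k)$, receives a reward $\widetilde r_h^k\in[0,1]$ with mean $r_h^k(z_h^k)$, and moves to $x_{h+1}^k\sim P_h^k(\cdot|z_h^k)$. All $r_h^k$ and $P_h^k$ are fixed in advance. For a function $V$ on $\mathcal S$, put $\mathcal T_h^kV=r_h^k+P_h^kV$.

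In the MDP of episode $k$, let $V_{h;k}^\pi$ be the value of a policy $\pi$, and let $V_{h;k}^*$ and $Q_{h;k}^*$ be the optimal values. The dynamic regret of policies $\pi^1,\dots,\pi^K$ is

$$\mathrm{D\text{-}Regret}(K)=\sum_{k=1}^K\big(V_{1;k}^*-V_{1;k}^{\pi^k}\big)(x_1).$$

The drift between two episodes is measured by the pseudometric

$$\rho_h(k,\ell)=\sup_z|(r_h^k-r_h^\ell)(z)|+H\sup_z\|(P_h^k-P_h^\ell)(\cdot|z)\|_1 .$$

### B. Function Approximation

The agent is given classes $\mathcal F_h$ of functions $\mathcal S\times\mathcal A\to[0,H-h+1]$, with $\mathcal F_{H+1}=\{0\}$. The following two conditions are stated in [1].

**Assumption 1** (Realizability). *$Q_{h;k}^*\in\mathcal F_h$ for all $k,h$.*

**Assumption 2** (Completeness). *$\mathcal T_h^k(\max_af(\cdot,a))\in\mathcal F_h$ for all $k,h$ and $f\in\mathcal F_{h+1}$.*

The analysis in [1, Sec. III-A] places $\mathcal T_h^kV_{h+1}^k$ in a confidence set contained in $\mathcal F_h$, where $V_{h+1}^k$ is the value function computed by the algorithm. Assumption 2 does not provide this, because $V_{h+1}^k$ includes a bonus. We need only a truncated form of this requirement.

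**Assumption 2′** (Closure). *For all $k,h$, the function $V_{h+1}^k$ of Algorithm 1 satisfies*

$$\widetilde f_h^k:=\min\{\mathcal T_h^kV_{h+1}^k,\;H-h+1\}\in\mathcal F_h .$$

This holds for the full tabular class. For linear MDPs, one lets the functions range over $[0,H+1]$, as in [2], and drops the truncation. Our proofs then apply with $H+1$ in place of $H$ in the range bounds and in the radius (2).

### C. Complexity Measures

**Definition 1** (Eluder dimension [3]). *A point $z$ is $\varepsilon$-independent of a sequence $\mathcal Z$ if some $g\in\mathcal F-\mathcal F$ has $\|g\|_{\mathcal Z}\le\varepsilon<|g(z)|$. The dimension $\dim_E(\mathcal F,\varepsilon)$ is the greatest length of a sequence in which, for some common $\varepsilon'\ge\varepsilon$, each point is $\varepsilon'$-independent of the earlier ones.*

**Assumption 3** (Covers). *For every $\varepsilon>0$, each $\mathcal F_h$ has a finite $\varepsilon$-cover $\mathcal C(\mathcal F_h,\varepsilon)\subseteq\mathcal F_h$ in the supremum norm. Also, $\mathcal S\times\mathcal A$ has a finite $\varepsilon$-cover $\mathcal C(\mathcal S\times\mathcal A,\varepsilon)$ in the pseudometric $\max_h\sup_{f\in\mathcal F_h}|f(z)-f(z')|$.*

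We fix covers of minimum size and denote their sizes by $\mathcal N(\cdot,\varepsilon)$.

## III. UCB-type Algorithm

### A. Algorithm LSVI-Nonstationary

**Restart mechanism.** As in [1], the epoch length $W$ divides $K$. The epochs are $E_w=\{(w-1)W+1,\dots,wW\}$. For an episode $k$ whose epoch begins at $\tau$, define

$$\mathcal Z_h^k=(z_h^\ell)_{\tau\le\ell<k},\qquad \Delta_h^k=\sum_{\ell=\tau}^{k-1}\rho_h(k,\ell).$$

**Parameters.** Given $\delta\in(0,1)$, let

$$\lambda=\frac{\delta}{16W},\qquad \gamma=\frac{\delta}{576W},\qquad \eta=\frac1{16\sqrt{W/\delta}},$$

$$d=\max_h\dim_E\Big(\mathcal F_h,\frac{\delta}{16W^2}\Big),\quad N=\max_h\mathcal N(\mathcal F_h,\gamma),\quad M=\mathcal N(\mathcal S\times\mathcal A,\eta).$$

For sufficiently large absolute constants $c_1,c_2,c_3$, chosen in this order, set

$$q=c_1\ln\frac{NT}\delta,\qquad n_0=c_2\,qd\ln^2\frac T\delta,\qquad \beta=c_3H^2n_0\ln\frac{MW}\delta. \tag{1}$$

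In particular, $\beta\ge1000H^2$. The squared confidence radius has the form used in [1]:

$$R_h^k=\beta+H\Delta_h^k. \tag{2}$$

**Algorithm 1** (LSVI-Nonstationary [1]). In episode $k$, set $V_{H+1}^k=0$. For $h=H,\dots,1$, compute:

1. $f_h^k\in\arg\min_{f\in\mathcal F_h}\sum_{\ell=\tau}^{k-1}\big(f(z_h^\ell)-\widetilde r_h^\ell-V_{h+1}^k(x_{h+1}^\ell)\big)^2$.
2. $b_h^k=\mathrm{Bonus}(\mathcal F_h,f_h^k,\mathcal Z_h^k,R_h^k)$.
3. $Q_h^k=\min\{f_h^k+b_h^k,H\}$ and $V_h^k=\max_aQ_h^k(\cdot,a)$.

Then play the policy $\pi^k$ that is greedy with respect to $Q^k$.

**Stable bonus function.** The proceedings text [1] takes its bonus routine from [2], and defers the details and proofs to appendices that it does not include. We therefore state the routine of [2, Algorithms 2 and 3] for at most $W$ points. Its scales are exactly those in the theorem of [1].

**Algorithm 2** ($\mathrm{Bonus}(\mathcal F,\bar f,\mathcal Z,R)$, where $\mathcal Z=(z_1,\dots,z_n)$ and $n\le W$).

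1. Let $\sigma_i=\sup\{g(z_i)^2/\|g\|_{\mathcal Z}^2: g\in\mathcal F-\mathcal F,\ \|g\|_{\mathcal Z}^2\ge\lambda\}$, with $\sup\varnothing=0$.
2. Round $\min\{1,q\max(\sigma_i,1/W)\}$ up to the nearest reciprocal of an integer, $p_i$. Independently give each $z_i$ the weight $\omega_i=1/p_i$ with probability $p_i$, and $\omega_i=0$ otherwise.
3. If $\sum_i\omega_i\ge4W/\delta$, or more than $n_0$ distinct points have positive weight, reset all weights to zero.
4. Round $\bar f$ to $\widehat f\in\mathcal C(\mathcal F,\eta)$ and each $z_i$ to $\widehat z_i\in\mathcal C(\mathcal S\times\mathcal A,\eta)$. Put $\|g\|_{\widehat{\mathcal Z}}^2=\sum_i\omega_ig(\widehat z_i)^2$.
5. Return the width of $\widehat{\mathcal F}=\{f\in\mathcal F:\|f-\widehat f\|_{\widehat{\mathcal Z}}^2\le3R+2\}$.

We have inserted the floor $1/W$ in step 2, and the factor $T$ in $q$, so that all $T$ calls succeed together. Remark 2 in Appendix A covers the routine without the floor.

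### B. Theoretical Guarantees

Choose any reference episode $k_w\in E_w$, and define the variation budget of epoch $w$ by

$$\Delta_h^{(w)}=\sum_{\ell\in E_w}\rho_h(k_w,\ell).$$

**Theorem 1** (Dynamic regret of LSVI-Nonstationary). *Under Assumptions 2′ and 3, with probability at least $1-\delta$,*

$$\mathrm{D\text{-}Regret}(K)\le O(\ln T)\cdot\Bigg(\frac{KH^2}{\sqrt W}\sqrt\iota+\sqrt{d_mHW}\sum_{h=1}^H\sum_{w=1}^{K/W}\sqrt{\Delta_h^{(w)}}\Bigg),$$

*where $d_m=\max_h\dim_E(\mathcal F_h,1/W)$ and $\iota=d^2\ln^3(T/\delta)\ln(N/\delta)\ln(MW/\delta)$.*

The proof is in Appendices A and B.

**Remark 1.** This is the bound of [1, Theorem 1], without its additional term $4H^2Kd_m/W$. The reference episode is left unspecified in [1], and our bound holds for every choice. We read the supremum over $h$ in the definition of $\iota$ in [1] as applying to each factor, since the radius at step $h$ must pay for the bonus at step $h+1$.

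The next result, proved in Appendix C, shows that the hypothesis had to be corrected.

**Proposition 1** (Completeness does not suffice). *There are a stationary MDP with $H=2$, one state and 65 actions, and classes satisfying Assumptions 1, 2 and 3, with the following property. For every $K$ and every tie-breaking rule, Algorithm 1 with $W=K$ has regret $K/8$ with probability at least $1-\delta/3$.*

For this instance, the bound in [1] would be $\widetilde O(\sqrt K)$.

**Comparison with the existing proof:** The table compares our argument with the complete one in [2], on which [1] builds.

| Task | Existing route | This paper |
|---|---|---|
| Sum of sensitivities | A bucketing argument | One coloring (Lemma 2) |
| Sum of bonuses | A second eluder argument, then sorting the widths | Lemma 2 again, with Cauchy–Schwarz |
| Subsample | Separate lemmas for weight, size and accuracy | The single inequality (3) |
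| Regression | A single-step error lemma, extended to drift in [1] | One offset bound, with drift as one term in (7) |

The online sampler of [8] does not avoid this work. It also uses two eluder arguments, and it must in addition compare sensitivities computed from the subsample with those of the full data.

## IV. Conclusion

We proved the dynamic regret bound of LSVI-Nonstationary from one potential lemma and one concentration inequality. Nonstationarity costs one term in the least-squares inequality and one use of the triangle inequality. We also showed that the closure condition behind the bound cannot be replaced by realizability and completeness.

## Appendix A: The Stable Bonus Function

We begin with the two tools used throughout.

**Lemma 1** (Concentration). *Let $X_1,\dots,X_n$ be martingale differences with $|X_i|\le c$ and conditional variances $v_i$. With probability at least $1-e^{-u}$, we have $\sum_iX_i\le c^{-1}\sum_iv_i+cu$.*

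*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, each factor $\exp(X_i/c-v_i/c^2)$ has conditional mean at most 1. Apply Markov's inequality to their product. ∎

**Lemma 2** (Potential). *Let $\mathcal F$ have range in $[0,H]$, let $0<\mu\le1$, and let $z_1,\dots,z_n$ be any points, with $n\le W$. Define*

$$s_i(\mu)=\sup_{g\in\mathcal F-\mathcal F}\frac{g(z_i)^2}{\mu+\sum_{j\le i}g(z_j)^2}.$$

*Then $\sum_is_i(\mu)\le1+3Jd'\ln W$, where $J=\lceil\log_2(H^2W/\mu)\rceil$ and $d'=\dim_E(\mathcal F,\sqrt{\mu/W})$.*

*Proof.* Fix $t\in[1/W,1]$ and let $I_t=\{i:s_i(\mu)>t\}$. For each $i\in I_t$, choose $g_i$ whose ratio exceeds $t$. Then $\mu/W<g_i(z_i)^2\le H^2$. Hence one of the $J$ levels $\varepsilon_i^2\in\{2^l\mu/W:0\le l<J\}$ satisfies

$$\varepsilon_i^2<g_i(z_i)^2\le2\varepsilon_i^2,\qquad\text{and so}\qquad\sum_{j<i}g_i(z_j)^2\le\frac{2\varepsilon_i^2}t.$$

Color $I_t$ in increasing order with $\lceil2/t\rceil\le3/t$ colors. Give $i$ the color that minimizes the sum of $g_i(z_j)^2$ over the earlier indices $j$ of that color. This minimum is at most $\varepsilon_i^2$.

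Among the points of one color and one level $\varepsilon^2$, each is therefore $\varepsilon$-independent of the earlier ones. There are at most $d'$ such points, so $|I_t|\le3Jd'/t$. Finally,

$$\sum_is_i(\mu)=\int_0^1|I_t|\,dt\le1+\int_{1/W}^1\frac{3Jd'}t\,dt.\qquad∎$$

**Lemma 3** (Bonus). *Consider Algorithm 2 with $\mathcal F=\mathcal F_h$ and a fixed $R\ge\beta$.*

*(a) The output always belongs to a fixed set of at most $N(5MW/\delta)^{n_0}$ functions.*

*(b) For any $\bar f$ and $\mathcal Z$, the following holds with probability at least $1-\delta/(3T)$. The set $\widehat{\mathcal F}$ contains every $f\in\mathcal F$ with $\|f-\bar f\|_{\mathcal Z}^2\le9R/4$, and all $f,f'\in\widehat{\mathcal F}$ satisfy $\|f-f'\|_{\mathcal Z}^2\le16R$.*

*Proof.* (a) The output is determined by $\widehat f$ and at most $n_0$ cover points, each with an integer weight below $4W/\delta$. Since $\gamma\le\eta$, there are at most $N$ choices of $\widehat f$.

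(b) If $\|g\|_{\mathcal Z}^2\ge\lambda$, the denominator in $s_i(\lambda)$ is at most $2\|g\|_{\mathcal Z}^2$. Thus $\sigma_i\le2s_i(\lambda)$. Rounding at most doubles a probability, so Lemma 2 and (1) give

$$\sum_ip_i\le2q\Big(1+\sum_i\sigma_i\Big)\le n_0/2.$$

Suppose that numbers $\alpha_i\ge0$ satisfy $\sum_i\alpha_i\le B$, and that $\alpha_i\le p_iB/q$ whenever $p_i<1$. For the weights drawn in step 2, the variables $(\omega_i-1)\alpha_i$ are independent, centered and bounded by $B/q$. Their variances sum to at most $B^2/q$. Lemma 1, applied to both signs with $c=10B/q$ and $u=q/100$, gives

$$\Big|\sum_i\omega_i\alpha_i-\sum_i\alpha_i\Big|\le B/5 \tag{3}$$

except with probability $2e^{-q/100}$. We use (3) in three ways.

- With $\alpha_i=1$ and $B=W$, it shows that the total weight is at most $6W/5$.
- With $\alpha_i=p_i$ and $B=n_0/2$, it shows that at most $3n_0/5$ points are kept.
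- With $\alpha_i=g'(z_i)^2$ and $B=\|g'\|_{\mathcal Z}^2+1$, it applies to each difference $g'$ of two members of $\mathcal C(\mathcal F,\gamma)$. Indeed, $\alpha_i\le\max(\sigma_i\|g'\|_{\mathcal Z}^2,\lambda)\le\max(\sigma_i,1/W)B$.

All of these hold except with probability $2(N^2+2)e^{-q/100}\le\delta/(12T)$. Then step 3 changes nothing and, writing $\|g'\|_\omega^2=\sum_i\omega_ig'(z_i)^2$, we have

$$\big|\|g'\|_\omega^2-\|g'\|_{\mathcal Z}^2\big|\le\tfrac15\|g'\|_{\mathcal Z}^2+\tfrac14. \tag{4}$$

In particular, $\|g'\|_\omega\le1.12(\|g'\|_{\mathcal Z}+\frac12)$ and $\|g'\|_{\mathcal Z}\le1.12(\|g'\|_\omega+\frac12)$.

Any $g\in\mathcal F-\mathcal F$ is uniformly within $2\gamma$ of some such $g'$, and then $|g(\widehat z_i)-g'(z_i)|\le4\eta$. The total weight is below $4W/\delta=(8\eta)^{-2}$. By the triangle inequality, $\|g\|_{\widehat{\mathcal Z}}$ is within $1/2$ of $\|g'\|_\omega$, and $\|g\|_{\mathcal Z}$ is within $2\gamma\sqrt W\le1/288$ of $\|g'\|_{\mathcal Z}$. Hence

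$$\|g\|_{\widehat{\mathcal Z}}\le\tfrac98\big(\|g\|_{\mathcal Z}+1\big),\qquad\|g\|_{\mathcal Z}\le\tfrac98\big(\|g\|_{\widehat{\mathcal Z}}+1\big). \tag{5}$$

Now use $R\ge1000$ and $\|\bar f-\widehat f\|_{\widehat{\mathcal Z}}\le1/8$. If $\|f-\bar f\|_{\mathcal Z}\le\frac32\sqrt R$, then (5) gives $\|f-\widehat f\|_{\widehat{\mathcal Z}}\le\frac{27}{16}\sqrt R+\frac54\le\sqrt{3R}$. If $f,f'\in\widehat{\mathcal F}$, it gives $\|f-f'\|_{\mathcal Z}\le\frac98(2\sqrt{3R+2}+1)\le4\sqrt R$. ∎

**Remark 2.** The floor in step 2 can be omitted if $\delta'=\delta/T$ replaces $\delta$ in all parameters. Markov's inequality then keeps the total weight below $4W/\delta'$, except with probability $\delta/(4T)$. If $\|g'\|_{\mathcal Z}^2<\lambda$, both squared norms in (4) are then at most $1/4$, so (4) still holds. These were the only uses of the floor. Theorem 1 therefore also holds for that routine, with $\delta'$ in $\iota$.

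## Appendix B: Proof of Theorem 1

**Lemma 4** (Regression). *For each $k,h$, with probability at least $1-\delta/(3T)$,*

$$\|f_h^k-\widetilde f_h^k\|_{\mathcal Z_h^k}^2\le9R_h^k/4.$$

*Proof.* Write $z_\ell=z_h^\ell$, and let all sums run over $\tau\le\ell<k$. For $g\in\mathcal F_h-\mathcal F_h$ and $V:\mathcal S\to[0,H]$, define

$$\xi_\ell(V)=\widetilde r_h^\ell+V(x_{h+1}^\ell)-\mathcal T_h^\ell V(z_\ell),\qquad\Phi(g,V)=\sum_\ell\Big(2g(z_\ell)\xi_\ell(V)-\tfrac19g(z_\ell)^2\Big).$$

Each $\xi_\ell$ is centered under the model of its own episode, and $|\xi_\ell|\le2H$. For fixed $g$ and $V$, the terms $2g(z_\ell)\xi_\ell(V)$ are thus martingale differences with conditional variances at most $16H^2g(z_\ell)^2$. Lemma 1 with $c=144H^2$ gives $\Phi(g,V)\le144H^2u$, except with probability $e^{-u}$.

Take a union bound over the following pairs. The function $g$ is a difference of two members of $\mathcal C(\mathcal F_h,\gamma)$. The function $V$ is $\max_a\min\{f+b,H\}(\cdot,a)$, where $f\in\mathcal C(\mathcal F_{h+1},\gamma)$ and $b$ is in the set of Lemma 3(a) for $\mathcal F_{h+1}$ and the deterministic radius $R_{h+1}^k$. For $h=H$, take only $V=0$. It suffices to use

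$$u=\ln\big(3TN^4(5MW/\delta)^{n_0}/\delta\big)=O\big(n_0\ln(MW/\delta)\big).$$

Every pair $(g,V_{h+1}^k)$ is uniformly within $(2\gamma,\gamma)$ of one of these pairs. Passing to that pair changes $\Phi$ by at most $13HW\gamma\le H$. So with probability at least $1-\delta/(3T)$,

$$\Phi(g,V_{h+1}^k)\le144H^2u+H\le2\beta\qquad\text{for all }g\in\mathcal F_h-\mathcal F_h. \tag{6}$$

Now set $V=V_{h+1}^k$ and $g=f_h^k-\widetilde f_h^k$. By Assumption 2′, the squared loss of $f_h^k$ is at most that of $\widetilde f_h^k$. Expanding this inequality gives

$$\|g\|_{\mathcal Z_h^k}^2\le2\sum_\ell g(z_\ell)\Big[\xi_\ell(V)+(\mathcal T_h^\ell V-\mathcal T_h^kV)(z_\ell)+(\mathcal T_h^kV-\widetilde f_h^k)(z_\ell)\Big]. \tag{7}$$

The middle term is the drift. Its absolute value is at most $\rho_h(k,\ell)$, so it contributes at most $2H\Delta_h^k$. The last term is nonnegative, and it is positive only where $\widetilde f_h^k=H-h+1$. There $g\le0$, so it contributes at most zero. Therefore

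$$\tfrac89\|g\|_{\mathcal Z_h^k}^2\le\Phi(g,V)+2H\Delta_h^k\le2R_h^k.\qquad∎$$

*Proof of Theorem 1.* With probability at least $1-2\delta/3$, the conclusions of Lemmas 3(b) and 4 hold for all $k,h$. On this event, both $f_h^k$ and $\widetilde f_h^k$ lie in the set whose width is $b_h^k$. Hence, at every state-action pair,

$$\widetilde f_h^k\le Q_h^k\le\mathcal T_h^kV_{h+1}^k+2b_h^k. \tag{8}$$

**From regret to bonuses.** If $V_{h+1}^k\ge V_{h+1;k}^*$, then $\widetilde f_h^k\ge Q_{h;k}^*$. Backward induction with (8) thus gives $V_1^k\ge V_{1;k}^*$.

Let $\mathbb E_k$ average over the trajectory of episode $k$, given everything computed before it is played. Put $Y_k=\sum_hb_h^k(z_h^k)\in[0,H^2]$. Since $\pi^k$ is greedy, telescoping and (8) give

$$\big(V_1^k-V_{1;k}^{\pi^k}\big)(x_1)=\mathbb E_k\sum_h\big(Q_h^k-\mathcal T_h^kV_{h+1}^k\big)(z_h^k)\le2\,\mathbb E_kY_k.$$

The martingale differences $\mathbb E_kY_k-Y_k$ have conditional variances at most $H^2\mathbb E_kY_k$. Lemma 1 with $c=2H^2$ gives $\sum_k\mathbb E_kY_k\le2\sum_kY_k+4H^2\ln(3/\delta)$, except with probability $\delta/3$. So with probability at least $1-\delta$,

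$$\mathrm{D\text{-}Regret}(K)\le4\sum_{k,h}b_h^k(z_h^k)+8H^2\ln(3/\delta). \tag{9}$$

**Summing the bonuses.** Fix $h$ and $w$, and apply Lemma 2 with $\mu=1$ to $(z_h^k)_{k\in E_w}$. It gives $\sum_{k\in E_w}s_k(1)\le D$, where $D=O(d_m\ln^2T)$. By Lemma 3(b) and the definition of $s_k(1)$,

$$b_h^k(z_h^k)^2\le(1+16R_h^k+H^2)\,s_k(1)\le17R_h^k\,s_k(1).$$

The triangle inequality for $\rho_h$ gives

$$\sum_{k\in E_w}\Delta_h^k\le\sum_{\substack{\ell,k\in E_w\\ \ell<k}}\big(\rho_h(k_w,k)+\rho_h(k_w,\ell)\big)=(W-1)\Delta_h^{(w)}.$$

By Cauchy–Schwarz,

$$\sum_{k\in E_w}b_h^k(z_h^k)\le\sqrt{17D\sum_{k\in E_w}R_h^k}\le\sqrt{17DW}\Big(\sqrt\beta+\sqrt{H\Delta_h^{(w)}}\Big).$$

Summing over $h$ and $w$ in (9) yields

$$\mathrm{D\text{-}Regret}(K)\le4\sqrt{17D}\Bigg(\frac{KH\sqrt\beta}{\sqrt W}+\sqrt{HW}\sum_{h,w}\sqrt{\Delta_h^{(w)}}\Bigg)+8H^2\ln\frac3\delta.$$

Since $d_m\le d$, (1) gives $d_m\beta=O(H^2\iota)$. The last term is $O(KH^2\sqrt{\iota/W})$. This proves the theorem. ∎

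## Appendix C: Proof of Proposition 1

Take $H=2$, one state, and actions $0,1,\dots,64$. The rewards are deterministic, with $r_2\equiv1/2$, $r_1(0)=0$ and $r_1(a)=1/8$ for $a\ne0$. Thus $Q_1^*=r_1+1/2$.

For $j\in[64]$, let $\varphi_j$ equal $0$ at action $0$, equal $1$ at action $j$, and equal $1/8$ elsewhere. Let $\mathbf 1_0$ be the indicator of action $0$. Define

$$\mathcal F_2=\{\tfrac12-\theta\varphi_j:\theta\in[0,\tfrac12],\ j\in[64]\},\qquad\mathcal F_1=\{Q_1^*\}\cup\{v\mathbf 1_0:v\in[0,1]\}.$$

We have $r_2\in\mathcal F_2$. Every member of $\mathcal F_2$ has maximum $1/2$, so its backup is $Q_1^*$. Assumptions 1, 2 and 3 hold, with $d\le65$, $M\le65$ and $\ln N=O(\ln(K/\delta))$. All radii equal $\beta$.

Lemma 3 does not use Assumption 2′, so its conclusion (b) holds in every call with probability at least $1-\delta/3$. We show by induction that, on this event, every episode begins with action $0$.

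**The first episode.** With no data, the bonuses are the widths of the whole classes. At step 1, the bonus is $1$ at action $0$ and $5/8$ elsewhere, while $f(a)-f(0)\le1/8$ for all $f\in\mathcal F_1$. So action $0$ is played.

At step 2, action $0$ has optimistic value $1/2$, and some other action has optimistic value at least $7/16+1/2$. So a nonzero action is played. Every $\varphi_j$ is positive there, so from then on the unique least-squares fit at step 2 is the constant $1/2$.

**Later episodes.** Suppose that the first $n\ge1$ episodes began with action $0$, and let $k=n+1$. Some $j\in[64]$ has been played at most $n/64$ times at step 2, so $\|\varphi_j\|_{\mathcal Z_2^k}^2\le n/64+n/64=n/32$. Put

$$\theta=\min\{1/2,\sqrt{32\beta/n}\}.$$

By Lemma 3(b), the confidence set at step 2 contains both $1/2$ and $1/2-\theta\varphi_j$. Hence $v:=V_2^k$ lies in $[1/2+\theta,1]$.

At step 1, all data are at action $0$ and all targets equal $v$. The unique fit is $v\mathbf 1_0$, so $Q_1^k(0)\ge v$. There are two cases.

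- If $Q_1^*$ is outside the confidence set, then $Q_1^k(a)=0<v$ for all $a\ne0$.
- If $Q_1^*$ is inside it, Lemma 3(b) gives $n\theta^2\le n(v-1/2)^2\le16\beta$. This forces $\theta=1/2$ and $v=1$, whereas $Q_1^k(a)\le5/8$ for all $a\ne0$.

In both cases action $0$ is played again. Each episode loses exactly $1/8$, so the regret is $K/8$. ∎
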